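\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\relu{\mathrm{ReLU}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\be{\mathbf{e}}

\begin{document}
\title{The Cost of Exact Rotation Invariance in Planar Spatial Graph Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Exact Rotation Invariance}
\institute{}
\maketitle

\begin{abstract}
A layer of a Spatial Graph Convolutional Network (SGCN) reproduces any image convolution with one filter per mask entry, and it is trained on rotated inputs to make it invariant. We ask whether exact representation can hold in all orientations at once. For graphs in the plane the answer is positive: every convolution whose weights depend only on the edge length is computed exactly, under all rotations, by a finite SGCN layer. With $s$ edge lengths we use $O(3^s/\omega)$ filters, where $\omega$ measures the smallest gap between the lengths. We then show that a superpolynomial cost cannot be avoided. For almost all lengths, if the two shortest have different weights, every such layer has $2^{\Omega(\sqrt{s})}$ filters. If, in addition, the filter directions are rational multiples of $\pi$ and the lengths are spread roughly evenly between $1$ and $2$, the optimal number is $\Theta(\sqrt{s}\,3^s)$. For these lengths, a kernel with a second hidden layer needs only $O(s)$ neurons.
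\end{abstract}

\section{Introduction}

Graph Convolutional Networks (GCNs)~\cite{kipf} aggregate the features of neighboring nodes without regard to where these nodes lie. For images, superpixels and molecules, this discards useful information. Danel et al.~\cite{sgcn} proposed the Spatial Graph Convolutional Network (SGCN), which weighs a neighbor by ReLU functions of its relative position. Their Theorem~1 states that $n$ such filters reproduce any image convolution with an $n$-entry mask.

That theorem concerns one fixed orientation of the graph. Rotating the graph changes the output of the layer, and Danel et al.\ rely on data augmentation to remove this dependence. Other architectures, such as SchNet~\cite{schnet}, build invariance in by making the weight a function of the edge length. We call this operation a \textbf{radial convolution}. If SGCN can represent it exactly, then there are weights which are correct on every rotated copy of the data. This amounts to asking whether a ReLU network with one hidden layer can take prescribed constant values on concentric circles, and how wide it must be.

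Earlier results do not decide this. Invariant shallow networks have been classified~\cite{agrawal}, and memorization by invariant networks has been studied~\cite{dirksen}, for finite groups, whose orbits are finite sets. Radial functions are known to be hard to approximate with one hidden layer~\cite{eldan}, but there the hardness comes from a growing dimension. The closest work is that of Shmalo~\cite{shmalo}, who proved that the kinks of a shallow network cannot cancel on a sphere in dimension at least three, and showed with four neurons that this rigidity fails on a single circle. For arbitrary families of concentric circles, we know of no earlier existence theorem and no superpolynomial lower bound.

In this paper, we prove both. For a graph in the plane with $s$ distinct edge lengths, the results are the following.
\begin{itemize}
\item Every radial convolution is represented exactly, in all orientations, by an SGCN layer with at most $15\cdot 3^s/\omega$ filters, where $\omega$ is the gap parameter defined in \eqref{eq:gap} (Theorem~\ref{thm:upper}). This covers all radial image masks.
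\item If the filter directions come from a countable set fixed in advance, then for almost all lengths $3^{s-O(1)}$ filters are necessary, unless the self-loop and the two shortest lengths all have the same weight (Theorem~\ref{thm:fixed}). For roughly evenly spaced lengths, the two shortest of which have different weights, the bound matches our construction up to an absolute constant (Corollary~\ref{cor:even}).
\item With no restriction on the filters, and under the same condition on the three weights, $2^{\Omega(\sqrt s)}$ filters are necessary for almost all lengths (Theorem~\ref{thm:free}). So the representation theorem of~\cite{sgcn} has no rotation-invariant version of polynomial size that holds for all planar neighborhoods.
\end{itemize}

\noindent The lower bounds concern exact equality and a single layer. They assume algebraically independent lengths, so they do not apply to the regular pixel grid.

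\section{Rotation-invariant spatial graph convolutions}

This section recalls the SGCN layer and expresses invariance as a condition on its kernel. It then derives the local constraint behind both lower bounds.

\subsection{Spatial graph convolutions}

Consider a graph with self-loops in which node $a$ has neighbors $N_a$, a position $p_a\in\R^2$ and a feature $h_a\in\R$. Before the output bias and activation, an SGCN layer with $k$ filters computes
\begin{equation}\label{eq:layer}
\sum_{b\in N_a} f(p_b-p_a)\,h_b,\qquad\text{where}\quad f(p)=\sum_{l=1}^k w_l\,\relu(u_l^Tp+b_l).
\end{equation}
Here $u_l\in\R^2$ and $b_l,w_l\in\R$. We call $f$ a \emph{kernel with $k$ filters}, and we call the vectors $u_l/\|u_l\|$, for $u_l\neq0$, its \emph{directions}. A layer with many channels applies one such kernel to each pair of input and output channels, so our lower bounds hold for it as well.

\subsection{Invariance under rotations}

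Let $0=r_0<r_1<\dots<r_s$ be the edge lengths, where $r_0$ belongs to the self-loops. A radial convolution with \emph{profile} $y=(y_0,\dots,y_s)\in\R^{s+1}$ gives weight $y_i$ to each edge of length $r_i$. The layer \eqref{eq:layer} agrees with it for all features and all rotations of the graph if and only if
$$
f=y_i\quad\text{on}\quad C_i=\{p:\|p\|=r_i\},\qquad i=0,\dots,s.
$$
In this case we say that $f$ \emph{realizes} $y$. The gaps between the circles are measured by
\begin{equation}\label{eq:gap}
\omega_i=\arccos\frac{r_{i-1}}{r_i},\qquad \omega=\min_{1\le i\le s}\omega_i\in(0,\pi/2].
\end{equation}
For example, in coordinates $p=(x_1,x_2)$, the kernel
$$
1-|x_1|-|x_2|+\sum_{\epsilon_1,\epsilon_2=\pm1}\relu(\epsilon_1x_1+\epsilon_2x_2-1)
$$
equals $1$ at the origin and $0$ on the whole unit circle.

\subsection{Creases}

Using $\relu(x)=(x+|x|)/2$ and collecting terms, every kernel can be written as
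\begin{equation}\label{eq:creases}
f(p)=A(p)+\sum_{\ell\in\cL}c_\ell\,|n_\ell^Tp-\rho_\ell|.
\end{equation}
Here $A$ is affine, and $\cL$ is a set of at most $k$ distinct lines $\ell=\{p:n_\ell^Tp=\rho_\ell\}$, called \emph{creases}. Moreover $c_\ell\ne0$, $\rho_\ell\ge0$, and $n_\ell$ is a direction of $f$ up to sign. For $i\ge1$ let $\cL_i=\{\ell\in\cL:\rho_\ell<r_i\}$, so that $\cL_1\subseteq\dots\subseteq\cL_s$. Each crease in $\cL_i$ crosses $C_i$ at two points, its \emph{endpoints} on $C_i$.

\begin{lemma}\label{lem:eq}
Let $f$ realize $y$, and let $1\le i\le s$. If $y_0,\dots,y_i$ are not all equal, then $\cL_i\neq\emptyset$. If $P$ is an endpoint on $C_i$, then
\begin{equation}\label{eq:eq}
\sum_{\ell\in\cL_i,\ P\in\ell}\epsilon_\ell\,c_\ell\,(n_\ell^Tp-\rho_\ell)=0\qquad\text{for all }p\in\R^2,
\end{equation}
where $\epsilon_\ell$ is the sign of $n_\ell^Tp-\rho_\ell$ on $C_i$ just after $P$, going counterclockwise. In particular, at least three creases of $\cL_i$ pass through $P$.
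\end{lemma}

\begin{proof}
The terms of \eqref{eq:creases} with $\ell\notin\cL_i$ are affine on the closed disc bounded by $C_i$. An affine function which is constant on a circular arc is constant everywhere. This gives the first claim.

On an arc between consecutive endpoints, each absolute value in \eqref{eq:creases} can be replaced by a fixed sign. The resulting affine function is identically $y_i$. Subtracting the expressions for the two arcs adjacent to $P$ gives \eqref{eq:eq}. The normals of one or two distinct lines through $P$ are linearly independent, so the sum has at least three terms. \qed
\end{proof}

Equation \eqref{eq:eq} says that the chords carry a stress in equilibrium, as in Maxwell's correspondence between stresses and polyhedral surfaces~\cite{maxwell}.

Such cancellation is special to the plane, as observed by Shmalo~\cite{shmalo}. In $\R^3$, a crease plane which cuts a sphere in a circle contains a point of that circle lying on no other crease. If $f$ is constant on the sphere, the two affine pieces at this point coincide, contradicting $c_\ell\neq0$. Hence a kernel on $\R^3$ which is constant on a sphere is constant on the ball inside it. We therefore stay in the plane.

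\section{Relation between SGCN and radial convolutions}\label{sec:upper}

We construct the kernel one circle at a time, going outwards. The creases used for the inner circles also cross the next one, and their effect there is cancelled by short chords which miss the inner discs.

Fix an integer $N\ge4$ and put $\delta=2\pi/N$. For $\rho\ge0$, define a \emph{ring} of $N$ filters by
$$
g_\rho(p)=\sum_{j=0}^{N-1}\relu\big((\cos j\delta,\sin j\delta)\,p-\rho\big).
$$
If $\rho=r\cos a$ and $p=r(\cos\varphi,\sin\varphi)^T$, then $g_\rho(p)=r\,G_a(\varphi)$, where
$$
G_a(\varphi)=\sum_{j=0}^{N-1}\relu\big(\cos(\varphi-j\delta)-\cos a\big).
$$

\begin{lemma}\label{lem:rec}
For $\delta\le a\le\pi-\delta$ and all $\varphi$,
$$
G_{a+\delta}(\varphi)-2\cos\delta\;G_a(\varphi)+G_{a-\delta}(\varphi)=4\sin a\sin\delta.
$$
\end{lemma}

\begin{proof}
By continuity we may assume that $\pm a\notin\varphi+\delta\Z$. The value $G_a(\varphi)$ is the sum of $\cos\theta-\cos a$ over $\theta\in(\varphi+\delta\Z)\cap(-a,a)$. This set is an arithmetic progression with $m\ge2$ terms. Let $\psi$ be its midpoint. Replacing $a$ by $a\pm\delta$ adds or removes one term at each end. So for $q\in\{-1,0,1\}$,
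\begin{equation}\label{eq:closed}
G_{a+q\delta}(\varphi)=\cos\psi\,\frac{\sin(m\delta/2+q\delta)}{\sin(\delta/2)}-m\cos(a+q\delta)-2q\cos(a+q\delta).
\end{equation}
The combination with coefficients $1,-2\cos\delta,1$ annihilates the first two terms. The last one leaves $2\cos(a-\delta)-2\cos(a+\delta)=4\sin a\sin\delta$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For all lengths $0=r_0<r_1<\dots<r_s$, every profile is realized by a kernel with at most $15\cdot3^s/\omega$ filters. The angles of its directions are rational multiples of $\pi$.
\end{theorem}

\begin{proof}
Take $N=\lceil4\pi/\omega\rceil$. Then $8\le N\le15/\omega$ and $2\delta\le\omega$. We construct functions $f_0,\dots,f_s$ such that $f_i=y_j$ on $C_j$ for all $j\le i$, and $f_i-y_0$ is a linear combination of at most $3^i-1$ rings $g_\rho$ with $0\le\rho\le r_i$. Let $f_0=y_0$.

Suppose that $f_{i-1}$ is given. On $C_i$, each of its rings equals $r_iG_a$ for some $a\in[0,\pi/2]$. Write $a=a_0+q\delta$ with an integer $q\ge0$ and $0\le a_0<\delta$. Repeated use of Lemma~\ref{lem:rec} gives
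$$
G_a\in\operatorname{span}\{G_{a_0},G_{a_0+\delta},1\}.
$$
Since $G_0=0$, the lemma also gives $G_{2\delta}-2\cos\delta\,G_\delta=4\sin^2\delta\neq0$. So the constants lie in the span of $G_\delta$ and $G_{2\delta}$.

Consequently, on $C_i$ the function $y_i-f_{i-1}$ is a linear combination of at most $2(3^{i-1}-1)+2$ rings $g_\rho$ with $\rho=r_i\cos a'$ and $0\le a'\le2\delta\le\omega_i$. These rings have $\rho\ge r_{i-1}$, so they vanish on $C_0,\dots,C_{i-1}$. Adding this combination to $f_{i-1}$ gives $f_i$, with at most $3^i-1$ rings in total.

The constant $y_0$ takes one filter with $u=0$. Thus $f_s$ has at most $N(3^s-1)+1\le N3^s$ filters. \qed
\end{proof}

\section{Lower bounds on the number of filters}

In this section, we first show that the tripling in the above construction is forced when the directions are not tuned to the lengths. Next, we remove all assumptions on the directions. The use of algebraic independence to force large configurations follows Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n}~\cite{mps}, who applied it to discrete X-rays. Their incidence conditions are linear and apply to every point. Ours are nonlinear, and a crease is constrained only by the circles it crosses.

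\subsection{Prescribed directions}

In the construction of~\cite{sgcn}, as in ours, the directions can be taken from a countable set that does not depend on the input. Such a set generates a countable field, and Lebesgue almost all $(r_1,\dots,r_s)$ are algebraically independent over it. The next theorem covers this situation. Its counting step resembles the hypercube argument for linear two-query locally decodable codes, see~\cite{dvir}.

\begin{theorem}\label{thm:fixed}
Let a kernel with $k$ filters realize $y$. Suppose that $r_1,\dots,r_s$ are algebraically independent over the field $F$ generated by the coordinates of its directions.
\begin{enumerate}
\item[(a)] If $y_0\neq y_1$, then $k\ge3^{s-1}$.
\item[(b)] If $s\ge2$ and $y_1\ne y_2$, then $k\ge3^{s-2}/\omega_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In characteristic zero, a derivation of a field extends to any larger field~\cite[Ch.~VIII]{lang}. So the derivations $r_j\,\partial/\partial r_j$ of $F(r_1,\dots,r_s)$ extend to derivations $\partial_j:\R\to\R$ which vanish on $F$. To each crease we assign the vector
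$$
z_\ell=(z_{\ell1},\dots,z_{\ell s})=(\partial_1\rho_\ell,\dots,\partial_s\rho_\ell)\in\R^s.
$$

Let $P$ be an endpoint on $C_i$, and let $P^\perp$ be its rotation by $\pi/2$. Differentiating $P^TP=r_i^2$ shows that $P^T\partial_jP$ equals $r_i^2$ for $j=i$ and $0$ otherwise. Hence there is $\xi\in\R^s$ with $\partial_iP=P+\xi_iP^\perp$ and $\partial_jP=\xi_jP^\perp$ for $j\neq i$. For $\ell\in\cL_i$ through $P$, put $\tau_\ell=n_\ell^TP^\perp$. Then $\tau_\ell^2=r_i^2-\rho_\ell^2>0$. Since $n_\ell\in F^2$, differentiating $\rho_\ell=n_\ell^TP$ gives
\begin{equation}\label{eq:local}
\frac{z_\ell}{\tau_\ell}=\xi+\frac{\rho_\ell}{\tau_\ell}\,\be_i,
\end{equation}
where $\be_i$ is the $i$-th standard basis vector. The ratio $\rho_\ell/\tau_\ell$ determines $n_\ell$ up to sign, so it differs for distinct creases through $P$.

\smallskip\noindent\emph{Tripling.} Let $I\subseteq\{1,\dots,s\}$ and $j\in\{1,\dots,s\}\setminus I$. Call $\cA\subseteq\cL$ \emph{$(j,I)$-aligned} if $z_{\ell j}\ne0$ for all $\ell\in\cA$ and, for every $i\in I$, we have $\cA\subseteq\cL_i$ and the ratio $z_{\ell i}/z_{\ell j}$ is constant on $\cA$. We claim that then
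\begin{equation}\label{eq:triple}
k\ge3^{|I|}\,|\cA|.
\end{equation}
This is clear for $I=\emptyset$. Otherwise let $i=\min I$, and let $P$ be an endpoint on $C_i$ of a crease from $\cA$. In \eqref{eq:local} we then have $\xi_j\ne0$. So all creases of $\cL_i$ through $P$ have $z_{\ell j}\ne0$. They share the ratios $z_{\ell i'}/z_{\ell j}$ for $i'\neq i$, and their ratios $z_{\ell i}/z_{\ell j}$ are pairwise distinct.

It follows that only one crease of $\cA$ passes through $P$. Hence $\cA$ has $2|\cA|$ distinct endpoints on $C_i$. Let $\cA'$ consist of all creases of $\cL_i$ through these points. It is $(j,I\setminus\{i\})$-aligned. Each of the points lies on at least three creases of $\cA'$ by Lemma~\ref{lem:eq}, and each crease has two endpoints. Thus $|\cA'|\ge3|\cA|$, and \eqref{eq:triple} follows by induction.

\smallskip\noindent\emph{Part (a).} By Lemma~\ref{lem:eq}, three creases of $\cL_1$ share an endpoint on $C_1$. By \eqref{eq:local}, one of them has $z_{\ell1}\ne0$. The set $\{\ell\}$ is $(1,\{2,\dots,s\})$-aligned, so $k\ge3^{s-1}$.

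\smallskip\noindent\emph{Part (b).} Form a graph on $\cL_2$ by joining two creases if, for some $i\in\{1,2\}$, both are in $\cL_i$ and share an endpoint on $C_i$. For a connected component $\cB$, let $f_\cB$ be the sum of the terms of \eqref{eq:creases} with $\ell\in\cB$. Near a point on no crease, $f_\cB$ is affine. By \eqref{eq:eq}, this affine function does not change as the point moves along $C_i$, for $i\in\{1,2\}$. Denote it by $A_{\cB,i}$. The rest of \eqref{eq:creases} is affine on the disc bounded by $C_2$, so
$$
\sum_\cB(A_{\cB,2}-A_{\cB,1})=y_2-y_1\neq0.
$$
Fix $\cB$ with $A_{\cB,1}\ne A_{\cB,2}$. Then almost every radial segment from $C_1$ to $C_2$ meets a crease of $\cB$.

Consider a line at distance $\rho<r_2$ from the origin. The radial segments that it meets have angular measure $2\arccos(\rho/r_2)$ if $\rho\ge r_1$, and $2\arccos(\rho/r_2)-2\arccos(\rho/r_1)$ if $\rho\le r_1$. The first expression decreases in $\rho$ and the second increases, so both are at most $2\omega_2$. Therefore $|\cB|\ge\pi/\omega_2$.

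By \eqref{eq:local} and connectivity, the vectors $(z_{\ell3},\dots,z_{\ell s})$, $\ell\in\cB$, differ by nonzero scalar factors. If they have a nonzero coordinate $j$, then $\cB$ is $(j,\{3,\dots,s\}\setminus\{j\})$-aligned, and $k\ge3^{s-3}\pi/\omega_2$.

Otherwise, which includes the case $s=2$, the set $\cA=\{\ell\in\cB:z_{\ell2}\ne0\}$ is $(2,\{3,\dots,s\})$-aligned. Each endpoint of $\cB$ on $C_2$ lies on at least three creases of $\cB$. By \eqref{eq:local}, at most one of them is outside $\cA$. Counting incidences gives $|\cA|\ge\frac23|\cB|$, so $k\ge\frac23\,3^{s-2}\pi/\omega_2$. Both bounds exceed $3^{s-2}/\omega_2$. \qed
\end{proof}

Part (a) applies to the profile $(1,0,\dots,0)$, that is, to a layer which only copies its input.

\subsection{Arbitrary directions}

If the directions may depend on the lengths, the derivations no longer vanish on them and \eqref{eq:local} fails. We use a valuation instead. The main step is a bound on the number of pairs of creases that meet on the circles. Its proof combines a multiscale entropy inequality, in the spirit of the local entropy averages of Hochman and Shmerkin~\cite{hochman}, with the heavy paths of Sleator and Tarjan~\cite{sleator}.

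\paragraph{Notation.} We write $\log$ for the binary logarithm. A \emph{matching} is a set of disjoint pairs. Let $\phi(L,n)=L\log(\mathrm{e}n/L)$, with $\phi(0,n)=0$. This function increases in $L\in[0,n]$. For a partition $\cP$ of an $n$-element set, with $L$ elements outside a largest block, put
$$
H(\cP)=\sum_{Z\in\cP}|Z|\log\frac n{|Z|},\qquad \Phi(\cP)=\phi(L,n).
$$
Each of those $L$ elements lies in a block of size at most $\min(L,n/2)$. Hence $H(\cP)\ge L\log(n/L)$ and $H(\cP)\ge L$, which gives
\begin{equation}\label{eq:PhiH}
L\le\Phi(\cP)\le\tfrac52H(\cP).
\end{equation}
We also need that for $L\ge1$, $R\ge0$ and $L+R\le n$,
\begin{equation}\label{eq:sub}
\phi(L,n)+\phi(R,n-L)\ge\phi(L+R,n)+\min(L,R).
\end{equation}
This is trivial for $R=0$. For $R>0$, the left side minus $\phi(L+R,n)$ equals
$$
L\log\Big(1+\frac RL\Big)+R\log\frac{(n-L)(L+R)}{nR}.
$$
The first term is at least $\min(L,R)$. The second is nonnegative, because $(n-L)(L+R)-nR=L(n-L-R)$.

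Let $\Gamma$ be a totally ordered set. A \emph{proximity} on a finite set $S$ is a symmetric map $d:S\times S\to\Gamma\cup\{\infty\}$ with $d(a,a)=\infty$ and $d(a,c)\ge\min(d(a,b),d(b,c))$. The conditions $d\ge t$, $d>t$ and $d=\infty$ define equivalence relations. A \emph{ball} of $d$ is a pair $(B,t)$, where $t\in\Gamma$ and $B$ is a class of $d\ge t$.

Given two proximities $d\le d'$ and a ball $(B,t)$ of $d$, let $\cP(B,t)$ and $\cQ(B,t)$ be the partitions of $B$ by $d>t$ and by $d'>t$. Let $\cP$ and $\cQ$ be the partitions of $S$ by $d=\infty$ and by $d'=\infty$. All sums over balls below have finitely many nonzero terms. For each element of $S$ the logarithms telescope, which yields the chain rule
\begin{equation}\label{eq:chain}
\sum_{(B,t)}H(\cP(B,t))=H(\cP)\le|S|\log|S|.
\end{equation}

\begin{lemma}\label{lem:step}
Let $d\le d'$ be proximities on $S$ with $\Gamma=\R$. Let $\cM$ be a matching whose pairs satisfy $d(a,b)<d'(a,b)<\infty$. Then $|\cM|\le4(\Delta_H+\Delta_\Phi)$, where
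$$
\Delta_H=H(\cQ)-\sum_{(B,t)}H(\cQ(B,t)),\qquad
\Delta_\Phi=\sum_{(B,t)}\Phi(\cP(B,t))-\Phi(\cP),
$$
and the sums are over the balls of $d$.
\end{lemma}

\begin{proof}
For a ball $(B,t)$ of $d$, let $W\supseteq B$ denote the class of $d'\ge t$ containing $B$. Given a pair $\{a,b\}\in\cM$, put $t=d'(a,b)$. The two elements lie in one class $W$ of $d'\ge t$ and in different classes of $d'>t$. Name them so that the latter class of $a$ has at most $|W|/2$ elements. Assign to the pair the ball $(B,t)$ of $d$ with $a\in B$. Note that $b\notin B$. Call the pair \emph{concentrated} if the block of $\cP$ containing $a$ has more than $\frac34|B|$ elements.

\smallskip\noindent\emph{Concentrated pairs.} Let $\pi_B$ and $\pi_W$ be the distributions of the $(d'>t)$-class of a uniform element of $B$ and of $W$. At a given $t$, the sets $B$ partition the sets $W$. So the chain rule for $d'$ gives
$$
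\Delta_H=\sum_{(B,t)}|B|\;\mathrm{KL}(\pi_B\,\|\,\pi_W),
$$
where $\mathrm{KL}\ge0$ is the Kullback--Leibler divergence.

Suppose that some concentrated pairs are assigned to $(B,t)$. Their elements $a$ all lie in one block of $\cP$, and hence in one class of $d'>t$. This class has probability $q>3/4$ under $\pi_B$ and at most $1/2$ under $\pi_W$. There are at most $q|B|$ such pairs. With $h$ denoting binary entropy, the data processing inequality gives
$$
\mathrm{KL}(\pi_B\,\|\,\pi_W)\ge1-h(q)\ge q/4.
$$
The last inequality holds at $q=3/4$, where $1-h(q)>0.188$, and beyond this point $1-h$ has derivative at least $\log3$. So there are at most $4\Delta_H$ concentrated pairs.

\smallskip\noindent\emph{A lower bound on $\Delta_\Phi$.} Define the \emph{heavy chain} $S=B_1\supset\dots\supset B_{m+1}=Z^*$ as follows. While $B_j$ is not a block of $\cP$, let $t_j$ be the minimum of $d$ on $B_j\times B_j$, and let $B_{j+1}$ be a largest block of $\cP(B_j,t_j)$. Call the other blocks of $\cP(B_j,t_j)$ \emph{side blocks}. Put $L_j=|B_j\setminus B_{j+1}|$ and $R_j=|B_{j+1}\setminus Z^*|$. Summing \eqref{eq:sub} along the chain gives
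$$
\sum_j\Phi(\cP(B_j,t_j))\ge\phi(|S\setminus Z^*|,|S|)+\sum_j\min(L_j,R_j),
$$
and the first term on the right is at least $\Phi(\cP)$.

Each side block $T$ has its own heavy chain, which ends in a block $Z_T$ of $\cP$. By \eqref{eq:PhiH}, the balls of this chain contribute at least $|T\setminus Z_T|$. The balls of all these chains are distinct, so
\begin{equation}\label{eq:gain}
\Delta_\Phi\ge\sum_j\min(L_j,R_j)+\sum_T|T\setminus Z_T|.
\end{equation}

\smallskip\noindent\emph{The remaining pairs.} Consider a pair which is not concentrated, with its ball $(B,t)$. The set $B$ either misses $Z^*$ or contains it.

In the first case, $a$ lies in a side block $T\subseteq B_j\setminus B_{j+1}$. Its proximity to the elements of $Z^*$ is $t_j$, so $t_j<t$ and $B\subseteq T$. Fix $T$. If none of the corresponding pairs has $a\in Z_T$, there are at most $|T\setminus Z_T|$ of them. Otherwise $|Z_T|\le\frac34|T|$, and there are at most $|T|\le4|T\setminus Z_T|$ of them.

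In the second case, $b\in B_j\setminus B_{j+1}$ for some $j$. Since $b\notin B$, we have $t_j<t$ and $B\subseteq B_{j+1}$. Fix $j$. Counting the elements $b$ shows that there are at most $L_j$ corresponding pairs. If none has $a\in Z^*$, there are also at most $R_j$ of them. Otherwise $|Z^*|\le\frac34|B_{j+1}|$, and there are at most $|B_{j+1}|\le4R_j$ of them.

By \eqref{eq:gain}, at most $4\Delta_\Phi$ pairs are not concentrated. \qed
\end{proof}

Order $\R^s$ lexicographically. A \emph{valuation} is a map $v:\C\to\R^s\cup\{\infty\}$ which is infinite only at $0$ and satisfies $v(xx')=v(x)+v(x')$ and $v(x+x')\ge\min(v(x),v(x'))$. In the last relation, equality holds whenever $v(x)\ne v(x')$.

\begin{lemma}\label{lem:match}
Let $v$ be a valuation, let $V$ be an $n$-element set, and let $X,Y:V\to\C$. For $i=1,\dots,s$, let $\cM_i$ be a matching on $V$ whose pairs satisfy $X(a)\ne X(b)$, $Y(a)\neq Y(b)$ and
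\begin{equation}\label{eq:slope}
v\big(Y(a)-Y(b)\big)-v\big(X(a)-X(b)\big)\in\{\be_i,2\be_i\}.
\end{equation}
Then $\sum_i|\cM_i|\le14\,n\log n$.
\end{lemma}

\begin{proof}
Define the proximities
$$
d'(a,b)=v(Y(a)-Y(b)),\qquad d(a,b)=\min\big(v(X(a)-X(b)),\,d'(a,b)\big).
$$
For $0\le i\le s$, let $d_i\le d_i'$ be their truncations to the first $i$ coordinates, with $\infty$ left unchanged. Truncation preserves weak inequalities, so these are proximities with values in $\R^i\cup\{\infty\}$. Let $\Phi_i$ be the sum of $\Phi(\cP(S,\lambda))$, and $H_i$ the sum of $H(\cQ(S,\lambda))$, over the balls $(S,\lambda)$ of $d_i$. These numbers are nonnegative. Since $d_0$ has only one ball, $H_0\le n\log n$. By \eqref{eq:PhiH} and \eqref{eq:chain}, $\Phi_s\le\frac52n\log n$.

Fix $i\ge1$ and a ball $(S,\lambda)$ of $d_{i-1}$. For $a,b\in S$, let $\tilde d(a,b)$ be the $i$-th coordinate of $d(a,b)$ if $d_{i-1}(a,b)=\lambda$, and $\infty$ if $d_{i-1}(a,b)>\lambda$. Define $\tilde d'$ from $d'$ in the same way. Then $\tilde d\le\tilde d'$ are proximities on $S$ with $\Gamma=\R$. The conditions $\tilde d=\infty$ and $\tilde d'=\infty$ give the partitions $\cP(S,\lambda)$ and $\cQ(S,\lambda)$. The balls $(B,t)$ of $\tilde d$ correspond exactly to the balls $(B,(\lambda,t))$ of $d_i$ with $B\subseteq S$, and they carry the same two partitions.

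By \eqref{eq:slope}, each pair of $\cM_i$ lies in such a ball $(S,\lambda)$, with $\lambda=d_{i-1}(a,b)=d'_{i-1}(a,b)$, and there it satisfies $\tilde d<\tilde d'<\infty$. Apply Lemma~\ref{lem:step} to every ball of $d_{i-1}$, with a possibly empty matching, and add the results:
$$
|\cM_i|\le4(H_{i-1}-H_i)+4(\Phi_i-\Phi_{i-1}).
$$
The sum over $i$ is at most $4H_0+4\Phi_s\le14\,n\log n$. \qed
\end{proof}

\begin{theorem}\label{thm:free}
There is an absolute constant $c>0$ with the following property. Let $s\ge2$, let $r_1,\dots,r_s$ be algebraically independent over $\Q$, and suppose that $y_0,y_1,y_2$ are not all equal. Then every kernel which realizes $y$ has at least $2^{c\sqrt s}$ filters.
\end{theorem}

\begin{proof}
\emph{A valuation.} Extend $r_1,\dots,r_s$ by a set $T$ to a transcendence basis of $\C$ over $\Q$. Assign to each nonzero polynomial in $\Q(T)[r_1,\dots,r_s]$ its lexicographically least exponent vector. This defines a valuation on the field of fractions. A valuation extends to any algebraic extension, with values in the divisible hull of its value group~\cite[Ch.~3]{engler}. We obtain a valuation $v$ on $\C$ with $v(r_i)=\be_i$.

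\smallskip\noindent\emph{Matchings.} Let the kernel have $k$ filters. Let $V_i$ consist of the creases of $\cL_i$ which miss the origin, and put $m_i=|V_i|$. At most one crease through a given endpoint contains the origin. So by Lemma~\ref{lem:eq}, each endpoint on $C_i$ lies on at least two creases of $V_i$, and there are at most $m_i$ endpoints. The lemma also gives $m_2\ge1$ and $k\ge3$.

Let $\cM_i$ be a maximal matching of creases of $V_i$ that share an endpoint on $C_i$. The unmatched creases have pairwise disjoint pairs of endpoints, so there are at most $m_i/2$ of them. Hence $|\cM_i|\ge m_i/4$.

\smallskip\noindent\emph{Six types of pairs.} Identify the plane with $\C$. A line which misses the origin has a unique equation $\alpha z+\beta\bar z=1$ with $\beta=\bar\alpha\ne0$. Let $\{\ell,\ell'\}\in\cM_i$ have coefficients $(\alpha,\beta)$ and $(\alpha',\beta')$, and put $\zeta=\alpha'/\alpha$, $\eta=\beta'/\beta$. Solving the two equations for $z$ and $\bar z$ gives
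$$
r_i^2=-\frac{(\alpha-\alpha')(\beta-\beta')}{(\alpha\beta'-\alpha'\beta)^2}=-\frac{(1-\zeta)(1-\eta)}{\alpha\beta\,(\zeta-\eta)^2}.
$$
The numbers $1,\zeta,\eta$ are distinct, because the lines cross and $r_i\neq0$. With $\sigma_1=v(1-\zeta)$, $\sigma_2=v(1-\eta)$ and $\sigma_3=v(\zeta-\eta)$, we get
\begin{equation}\label{eq:val}
2\be_i=\sigma_1+\sigma_2-2\sigma_3-v(\alpha\beta).
\end{equation}
We sort the pairs into types. For each type we give functions $X,Y$ of a line, independent of $i$, which bring \eqref{eq:val} to the form \eqref{eq:slope}. We write $\Delta X=X(\ell)-X(\ell')$, and likewise for $Y$.

\emph{Type 1:} $v(\eta)=0$ and $\sigma_1=\sigma_3$. Take $X=\alpha$ and $Y=1/\beta$. Then $v(\Delta X)=\sigma_1+v(\alpha)$ and $v(\Delta Y)=\sigma_2-v(\beta)$. By \eqref{eq:val}, $v(\Delta Y)-v(\Delta X)=2\be_i$.

\emph{Type 2:} $v(\zeta)=0$ and $\sigma_2=\sigma_3$. Symmetrically, take $X=\beta$ and $Y=1/\alpha$.

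\emph{Type 3:} $v(\zeta)=v(\eta)$ and $\sigma_1=\sigma_2$. For each finite value $\gamma$ of $v$, fix $\kappa_\gamma\in\C$ with $v(\kappa_\gamma)=\gamma/2$, by taking a square root. Take $X=\alpha/(\beta\,\kappa_{v(\alpha/\beta)})$ and $Y=1/\beta$. The two lines have the same value of $v(\alpha/\beta)$, so
$$
v(\Delta X)=\sigma_3-v(\eta)+\tfrac12v(\alpha/\beta),\qquad v(\Delta Y)=\sigma_2-v(\eta)-v(\beta).
$$
By \eqref{eq:val}, $v(\Delta Y)-v(\Delta X)=\sigma_2-\sigma_3-\frac12v(\alpha\beta)=\be_i$.

These three types cover every pair for which $0,v(\zeta),v(\eta)$ are not all distinct. Indeed, if exactly two of these values agree, the required equality of $\sigma$'s follows from the equality case of the valuation inequality. If all three agree, we use that the minimum of $\sigma_1,\sigma_2,\sigma_3$ is attained at least twice.

For the remaining pairs, order the two lines so that $v(\zeta)>v(\eta)$. Then $\sigma_1=\min(0,v(\zeta))$, $\sigma_2=\min(0,v(\eta))$ and $\sigma_3=v(\eta)$. Equation \eqref{eq:val} becomes $2\be_i=v(Y(\ell))-v(X(\ell'))$, with $X$ and $Y$ as follows.
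\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Type & Condition & $X$ & $Y$\\
\hline
4 & $v(\zeta)>v(\eta)>0$ & $\beta^2$ & $\beta/\alpha$\\
5 & $v(\zeta)>0>v(\eta)$ & $\beta$ & $1/\alpha$\\
6 & $0>v(\zeta)>v(\eta)$ & $\beta/\alpha$ & $1/\alpha^2$\\
\hline
\end{tabular}
\end{center}
For each of these types, make two copies of every line, with coordinates $(0,Y)$ and $(X,0)$. Replace the pair by the first copy of $\ell$ and the second copy of $\ell'$. Matchings remain matchings, and now \eqref{eq:slope} holds.

\smallskip\noindent\emph{Growth.} Fix $j\ge2$. The matchings $\cM_1,\dots,\cM_j$ all lie on $V_j$. Applying Lemma~\ref{lem:match} to each type gives
$$
\sum_{i\le j}|\cM_i|\le3\cdot14\,m_j\log m_j+3\cdot14\cdot2m_j\log(2m_j)\le126\,m_j\log(2k).
$$
Put $\Sigma_j=m_1+\dots+m_j$ and $\Lambda=504\log(2k)$. Then $\Sigma_j\le\Lambda m_j$, and therefore $\Sigma_{j-1}\le(1-1/\Lambda)\Sigma_j$. It follows that
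$$
1\le\Sigma_2\le\mathrm{e}^{-(s-2)/\Lambda}\,\Sigma_s\le\mathrm{e}^{-(s-2)/\Lambda}\,\Lambda k.
$$
Thus $s\le2+\Lambda\ln(\Lambda k)$. Since $k\ge3$, the right side is at most an absolute constant times $\log^2k$. \qed
\end{proof}

\section{A case study: evenly spaced edge lengths}

The large number of filters is not caused by lengths that nearly coincide. To show this, we compare the bounds on well separated lengths.

\begin{corollary}\label{cor:even}
Let $s\ge2$. For almost all $(r_1,\dots,r_s)$ with $|r_i-1-i/s|\le1/(4s)$, and for every profile with $y_1\ne y_2$, the following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] Among kernels whose directions have angles in $\pi\Q$, the least number of filters that realizes the profile is $\Theta(\sqrt s\,3^s)$.
\item[(b)] Among all kernels, this number is at least $2^{\Omega(\sqrt s)}$.
\item[(c)] A ReLU network with two hidden layers realizes the profile with $O(s)$ neurons.
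\end{enumerate}
\end{corollary}

\begin{proof}
We have $\omega_1=\pi/2$, and $1-r_{i-1}/r_i=\Theta(1/s)$ for $i\ge2$. So both $\omega$ and $\omega_2$ are $\Theta(s^{-1/2})$. Almost all lengths are algebraically independent over $\Q$, and hence over the real algebraic numbers. Directions with angles in $\pi\Q$ have algebraic coordinates. Parts (a) and (b) now follow from Theorems~\ref{thm:upper}, \ref{thm:fixed} and~\ref{thm:free}.

For (c), take the least even $N\ge4$ with $\pi/N<\omega$, and let the first hidden layer consist of the $N$ filters of the ring $g_0$. Formula \eqref{eq:closed}, with $a=\pi/2$, $m=N/2$ and $|\psi|\le\pi/N$, gives
$$
\|p\|\cos(\pi/N)\le\sin(\pi/N)\,g_0(p)\le\|p\|.
$$
So $g_0$ maps $C_0,\dots,C_s$ into disjoint closed intervals. A constant and $2s$ ReLU neurons applied to $g_0$ send the $i$-th interval to $y_i$. The total is $N+2s=O(s)$ neurons. \qed
\end{proof}

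For comparison, consider a node with a self-loop and $s$ neighbors at these distances. In one fixed orientation, the argument of Danel et al.~\cite{sgcn} gives it any weights with $s+1$ filters. The increase in parts (a) and (b) is therefore due to invariance alone.

\section{Conclusion}

We showed that a finite SGCN layer in the plane can be exactly rotation-invariant while computing any radial convolution. For generic edge lengths this takes superpolynomially many filters, unless the first three weights coincide. For directions from a prescribed countable set, the base $3$ of our construction cannot be lowered. For well separated lengths, a second hidden layer in the kernel removes the cost.

Two questions remain open. With unrestricted directions, our bounds leave a gap between $2^{\Omega(\sqrt s)}$ and $O(3^s/\omega)$. On the pixel grid, the lengths are algebraic. There Theorem~\ref{thm:upper} gives an exactly invariant layer for every radial mask, but we do not know whether polynomially many filters suffice.

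\end{document}
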